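# Learning Invariants from Implication Counterexamples via Fractional Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many counterexamples are needed to learn an inductive invariant of an unknown transition system, given a class that contains one. In this setting, known as ICE learning, a counterexample may be an implication between two states, which labels neither of them. We characterize the optimal number for every class. It lies between $\max\{L,\kappa-1\}$ and $O(L\kappa\log 2\kappa)$, where $L$ is the Littlestone dimension and $\kappa$ is a new parameter, the fractional chain length. We then prove that $T\le\kappa\le (2T)^{O(\log 2T)}$, where $T$ is the threshold dimension. Hence, up to a quasi-polynomial, long chains are the only reason why invariants are harder to learn than concepts. The quasi-polynomial loss is unavoidable: there are classes with $L,T\le k$ that require $k^{\Omega(\log k/\log\log k)}$ counterexamples. The characterization of polynomial learnability extends to Hoare queries and to queries about trajectories of polynomial length.

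## I. Introduction

The standard way to prove that a system is safe is to exhibit an inductive invariant. This is a set of states that contains the initial states, avoids the bad ones, and is closed under transitions. Many verification tools find such a set by learning: a learner proposes a candidate, and a teacher explains why it fails. When the failure is a transition $x\to y$ that leaves the candidate, the teacher cannot say whether $x$ should be removed or $y$ added. Garg, Löding, Madhusudan and Neider [1] formalized this interaction as ICE learning (implications, counterexamples and examples).

Without implications, the model is learning from equivalence queries [2], and the optimal number of counterexamples is the Littlestone dimension [3]. With implications, the number can be exponentially larger. To our knowledge, no characterization of the classes that can be learned in polynomially many rounds was known. We provide one.

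*1) Related Work:* Earlier results fall into three groups.

*Upper bounds:* If the class is closed under intersection, fixed-point iteration [4] finds an invariant in a number of rounds bounded by the height of the class. Houdini [5] and Sorcar [6] learn conjunctions in polynomially many rounds. Learners for richer classes, such as decision trees [7], guarantee eventual convergence. Polynomial bounds for further classes are known when the system satisfies an additional "fence" condition [8], [9]. We assume neither closure of the class nor structure of the system.

*Lower bounds:* Garg et al. [1] ruled out polynomial ICE learning for a class of automata, and the idea of leading the learner along a long chain goes back to their work. Closest to our paper is that of Feldman, Immerman, Sagiv and Shoham [10]. They proved that short monotone CNF invariants over $n$ variables require $2^{\Omega(n)}$ queries, even in the stronger Hoare-query model, although these formulas are easy to learn as concepts. They also separated Hoare queries from ICE exponentially on a particular family of systems.

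*Combinatorial dimensions:* Query complexity is often characterized by asking whether the teacher can always eliminate only a small fraction of the concepts [11], [12]. Our parameter $\kappa$ belongs to this tradition. The weighting scheme in our algorithm is adapted from Hanneke, Livni and Moran [13]. The threshold and Littlestone dimensions are each at most exponential in the other [14], [15]. Our bound on $\kappa$ uses a doubling recursion in the style of Erdős and Hajnal [16].

*2) Contributions:* Write $\mathrm{ICE}$ for the optimal worst-case number of counterexamples.

- We introduce the fractional chain length $\kappa$ and prove $\max\{L,\kappa-1\}\le \mathrm{ICE}\le 27L\kappa\ln(4\kappa)$ for every class.
- We show that a long fractional chain forces a long ordinary chain. This is our main technical result, and it gives $\max\{L,T-1\}\le\mathrm{ICE}\le L\,(2T)^{O(\log 2T)}$.
- We show that this exponent is optimal up to a factor $O(\log\log T)$. In particular, $L$ and $T$ do not characterize polynomial learnability.
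- We show that, when the system is unrestricted, Hoare queries and queries about polynomial-length trajectories make no further class polynomially learnable.

*3) Organization:* Section II defines the model and recalls two classical bounds. Section III introduces fractional chains and compares them with ordinary chains. Section IV gives the learner and the characterization. Section V contains examples, including the quasi-polynomial separation, and Section VI concludes.

## II. Problem Formulation

Let $X$ be a finite set of states and let $\bar X=X\cup\{\top,\bot\}$. By convention, every $S\subseteq X$ contains $\top$ and does not contain $\bot$. A *system* is a set of pairs $E\subseteq\bar X\times\bar X$. The pair $(\top,x)$ declares $x$ initial, $(x,\bot)$ declares $x$ bad, and $(x,y)$ is a transition. We write $\log$ for the base-2 logarithm.

**Definition 1 (Invariant).** A set $S\subseteq X$ *violates* the pair $(x,y)$ if $x\in S$ and $y\notin S$, and *satisfies* it otherwise. It is an *invariant* of $E$ if it satisfies every pair in $E$.

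**Assumption 1.** The learner knows a class $\mathcal C\subseteq 2^X$, whose members we call concepts, that contains an invariant of the unknown system $E$.

In each round the learner proposes a set $S\subseteq X$. If $S$ is an invariant, the interaction ends. Otherwise the teacher returns a pair in $E$ violated by $S$, called a *counterexample*.

**Definition 2 (ICE Complexity).** $\mathrm{ICE}(\mathcal C)$ is the least $N$ such that some deterministic learner always finds an invariant after at most $N$ counterexamples, for every teacher and every system satisfying Assumption 1.

**Remark 1.** As in [3], proposals need not belong to $\mathcal C$, and we count rounds rather than running time.

### A. Two dimensions

Consider a complete binary tree whose internal nodes are labeled by states. A concept $c$ determines a leaf by turning right at a node labeled $x$ exactly when $x\in c$. The *Littlestone dimension* $L$ of $\mathcal C$ is the largest depth of such a tree in which every leaf is reached by some concept. Note that $L\le\log|\mathcal C|$.

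**Definition 3 (Threshold Dimension).** $T$ is the largest $k$ for which there are $c_1,\dots,c_k\in\mathcal C$ and $x_1,\dots,x_k\in\bar X$ with
$$x_j\in c_i\iff j<i. \tag{1}$$

Equivalently, $T$ is the largest length of a chain $c_1\cap Y\subsetneq\dots\subsetneq c_k\cap Y$ over all $Y\subseteq X$. Other conventions in the literature differ from this one by at most one.

We will use two classical results.

**Theorem 1 (Sauer's Lemma for Trees [17], [18]).** If $L\ge1$, then in any labeled tree of depth $j\ge L$, at most $(ej/L)^L$ leaves are reached by concepts.

**Theorem 2 (Haussler's Packing Bound [19]).** Let a family of subsets of a probability space $(\Omega,\mu)$ have VC dimension at most $d$, and let $0<\varepsilon\le 1$. If $\mu(A\triangle A')\ge\varepsilon$ for all distinct members $A,A'$, then the family has at most $e(d+1)(2e/\varepsilon)^d$ members.

The usual way to learn a concept is to propose the majority vote of the surviving concepts. This fails here, because the vote may contain $x$ and omit $y$ although almost no concept does both. The counterexample $(x,y)$ then eliminates almost nothing. The next section measures how far this effect can be pushed.

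## III. Fractional Chains

For a distribution $\mu$ on $\mathcal C$, the *cost* of a pair is the $\mu$-probability that a concept violates it.

**Definition 4 (Fractional Chain).** An *$\varepsilon$-chain* consists of a distribution $\mu$ on $\mathcal C$ and a sequence $\top=x_0,x_1,\dots,x_m=\bot$ in which every pair $(x_t,x_{t+1})$ has cost at most $\varepsilon$. The *fractional chain length* is $\kappa=1/\varepsilon_*$, where $\varepsilon_*$ is the least $\varepsilon$ for which an $\varepsilon$-chain exists.

The minimum is attained, because loops can be deleted and the set of distributions is compact. It lies in $(0,1]$, because every set violates some consecutive pair of any sequence from $\top$ to $\bot$.

**Lemma 1.** For every class, $T\le\kappa$ and $\mathrm{ICE}(\mathcal C)\ge\max\{L,\kappa-1\}$.

*Proof.* Take concepts and states as in (1) with $k=T$, and let $\mu$ be uniform on these concepts. The $i$-th consecutive pair of $\top,x_1,\dots,x_{T-1},\bot$ is violated only by $c_i$. Hence $\kappa\ge T$.

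For $c\in\mathcal C$, the system
$$E_c=\{(\top,x):x\in c\cap X\}\cup\{(x,\bot):x\in X\setminus c\}$$
has $c$ as its only invariant. On these systems the interaction is learning from equivalence queries, which requires $L$ counterexamples [3].

Finally, fix a $(1/\kappa)$-chain, and let the teacher answer each proposal with a violated pair of the chain. After $j<\kappa$ rounds, the returned pairs have total cost less than one, so some concept satisfies all of them. They therefore form a system that satisfies Assumption 1 and on which the learner receives $j$ counterexamples. ∎

A fractional chain need not resemble an ordinary one. It may be much longer than $1/\varepsilon$, and each concept may change its value along it many times. The rest of this section shows that a long ordinary chain exists nevertheless.

We use the following setting. Let $\mu$ be a measure with full support on a finite set $\Omega$, whose elements we call *rows*. Let $p\ge1$ be an integer, and let $A_0,\dots,A_m\subseteq\Omega$ satisfy
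$$m\le 2^p,\qquad \mu(A_{t+1}\setminus A_t)\le\varepsilon\quad\text{for all }t<m. \tag{2}$$
One step may add only a little mass, but it may remove any amount.

**Definition 5 (Runs and Ladders).** A *run* is a pair $(R,I)$, where $I=[s,t]$ is an interval of times and $\emptyset\ne R\subseteq A_t\setminus A_s$. A *ladder* of length $k$ consists of rows $\omega_1,\dots,\omega_k$ and times $t_1,\dots,t_k$ such that $\omega_i\in A_{t_j}\iff i\le j$. The times need not be increasing.

Two ladders can be concatenated if the rows of the first are present at the times of the second, and the rows of the second are absent at the times of the first. We therefore split a run into smaller runs, during each of which many other rows are nearly constant.

A *block* $v$ is a run $(R_v,I_v)$ together with two disjoint sets of rows: $Z_v^0$, predicted to be absent during $I_v$, and $Z_v^1$, predicted to be present. The rows mispredicted at time $t$ are
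$$\Delta_v(t)=(Z_v^0\cap A_t)\cup(Z_v^1\setminus A_t).$$

**Lemma 2.** Let $(R,I)$ be a run with $\mu(R)=1$. Let $0<\delta\le1/2$ and $\varepsilon\le\delta^3$. There are disjoint *groups* $G_1,\dots,G_p\subseteq R$ that cover all but mass $\delta$ of $R$. Each group $G$ has three families of blocks, with $R_v\subseteq G$ and $I_v\subseteq I$, such that:

1. Within each family the sets $R_v$ are disjoint, and $\mu(R_v)\ge\delta^3$.
2. $\mu(\Delta_v(t))\le5\delta$ for every block $v$ and every $t\in I_v$.
3. All but mass $6\delta$ of $G$ is *covered*, meaning that it lies in a block of each family.
4. For any covered $\omega,\omega'\in G$, possibly after exchanging them, there are blocks $v,w$ with $\omega\in R_v\cap Z_w^1$ and $\omega'\in R_w\cap Z_v^0$.

*Proof.* Write $I=[s_0,t_0]$.

*Groups.* Start with $U=R$ and perform stages $\ell=1,\dots,p$. In stage $\ell$, as long as some $[s,t]\subseteq I$ has $t-s\le2^\ell$ and $\mu(U\cap A_t\setminus A_s)\ge\delta$, remove the *layer* $U\cap A_t\setminus A_s$ from $U$ and record its interval $[s,t]$. Let $G_\ell$ be the union of the layers removed in stage $\ell$. The interval $I$ itself is eligible in stage $p$, so $\mu(U)<\delta$ at the end.

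When stage $\ell$ begins, $\mu(U\cap A_t\setminus A_s)<\delta$ for all $[s,t]\subseteq I$ with $t-s\le2^{\ell-1}$. For $\ell=1$ this holds because $\varepsilon<\delta$. Cutting an interval in half, we obtain
$$\mu(G_\ell\cap A_t\setminus A_s)<2\delta\qquad\text{for all }[s,t]\subseteq I\text{ with }t-s\le2^\ell. \tag{3}$$
Now fix $G=G_\ell$.

*Early blocks.* Reset $U=G$. While $\mu(U)\ge\delta$, let $t\in I$ be the first time with $\mu(U\cap A_t)\ge\delta$. Create the block
$$R_v=U\cap A_t,\quad I_v=[s_0,t],\quad Z_v^0=U,\quad Z_v^1=\emptyset,$$
and remove $R_v$ from $U$. By (2) and the choice of $t$, the mispredicted mass is at most $\delta+\varepsilon$ throughout $I_v$. These blocks miss less than $\delta$ of $G$.

*Late blocks.* Reset $U=G$. While $\mu(U)\ge\delta$, let $s\in I$ be the last time with $\mu(U\setminus A_s)\ge\delta$. Create the block
$$R_v=U\setminus A_s,\quad I_v=[s,t_0],\quad Z_v^0=\emptyset,\quad Z_v^1=U,$$
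and remove $R_v$ from $U$. The same two bounds hold.

*Frozen blocks.* Take a layer of $G$, with interval $[s,t]$, and put $g(u)=\mu(G\cap A_u)$. Cut $[s,t]$ into consecutive pieces as follows: after a piece starts at $a$, the next one starts at the first $u>a$ with $g(u)<g(a)-\delta$. There are at most $1+1/\delta\le2/\delta$ pieces. If $u$ lies in the piece that starts at $a$, then (3) gives
$$\mu\big(G\cap(A_u\triangle A_a)\big)=2\mu(G\cap A_u\setminus A_a)+g(a)-g(u)\le5\delta .$$
So Property 2 holds on this piece with $Z^0=G\setminus A_a$ and $Z^1=G\cap A_a$.

Every row of the layer is absent at $s$ and present at $t$. Hence it is either absent at the start and present at the end of some piece, or it enters during a single step between two pieces. In the first case, assign it to the first such piece. The unassigned rows have mass at most $2\varepsilon/\delta\le 2\delta^2$. Each piece whose assigned rows have mass at least $\delta^3$ becomes a block, and discarding the other pieces loses at most $2\delta^2$. There are at most $1/\delta$ layers, so the frozen blocks miss at most $4\delta$ of $G$. This proves Properties 1–3.

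For Property 4, write $\omega\to_b\omega'$ if some block $v$ has $\omega\in R_v$ and $\omega'\in Z_v^b$. We need arrows in opposite directions with different labels. A frozen block makes a prediction for every row of $G$, so $\omega\to_b\omega'$ and $\omega'\to_{b'}\omega$ for some $b,b'$. If $b\ne b'$ we are done. If $b=b'=0$, consider the late blocks of the two rows. The one created first has both rows in its set $Z^1$, which supplies an arrow labeled 1. If $b=b'=1$, the early blocks supply an arrow labeled 0 in the same way. ∎

The predictions of a block are only approximate, so the ladders must avoid the errors. For this we prove a statement that allows both rows and times to be forbidden. It is essential that the measure $\lambda$ below is chosen before the forbidden sets.

Fix an integer $H\ge1$ and set
$$k=2^H,\qquad B=2^{15},\qquad\theta=B^{-H},\qquad\delta=\frac{\theta^3}{2000\,pk}=\frac1{2000\,p\,k^{46}}. \tag{4}$$

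**Lemma 3.** Let $0\le h\le H$, and let $(R,I)$ be a run with $\mu(R)\ge\delta^{-3h}\varepsilon$. There is a probability measure $\lambda$ on $I$ with the following property. Whenever $R'\subseteq R$ and $F\subseteq I$ satisfy
$$\mu(R'\mid R)\ge B^h\big(\lambda(F)+\theta\big), \tag{5}$$
there is a ladder of length $2^h$ with rows in $R'$ and times in $I\setminus F$.

*Proof.* We use induction on $h$. For $h=0$, let $\lambda$ be the point mass at the right endpoint $t$ of $I$. Then (5) forces $R'\neq\emptyset$ and $t\notin F$, and any row of $R'$ forms a ladder with $t$.

Let $h\ge1$. Rescale $\mu$ and $\varepsilon$ so that $\mu(R)=1$, and apply Lemma 2. Every block has $\mu(R_v)\ge\delta^3\ge\delta^{-3(h-1)}\varepsilon$, so the induction hypothesis gives it a measure $\lambda_v$. Summing over all blocks of all groups, $\sum_v\mu(R_v)\le3$. We may therefore fix a probability measure $\lambda$ on $I$ with
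$$\lambda\ge\tfrac13\sum_v\mu(R_v)\lambda_v .$$
Suppose that $R'$ and $F$ satisfy (5). Put $\rho=\mu(R')\ge\theta$ and $a_v=B^{h-1}(\lambda_v(F)+\theta)$.

*Step 1: choosing a group.* Call a block *poor* if $\mu(R'\mid R_v)<432a_v$. The mass of $R'$ in poor blocks is at most
$$432\sum_v\mu(R_v)a_v\le1296\,B^{h-1}(\lambda(F)+\theta)\le\rho/16 .$$
The rows that lie in no group or are not covered have mass at most $7p\delta\le\rho/16$. Call a row of $R'$ *good* if it is covered and lies in no poor block. The other rows of $R'$ have mass at most $\rho/8$.

The groups $G$ in which more than a quarter of $G\cap R'$ is not good carry at most $\rho/2$ of the mass of $R'$. The groups with $\mu(G\cap R')<\theta/(4p)$ carry at most $\rho/4$. The rows in no group carry less than $\rho/4$. So for some group $G$, the set $G'=G\cap R'$ has mass at least $\theta/(4p)$, and at least three quarters of it is good.

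*Step 2: choosing two blocks.* For blocks $v,w$ of $G$, define
$$\mathrm{err}(v,w)=\mathbb E_{t\sim\lambda_w}\,\mu(\Delta_w(t)\mid R_v).$$
Draw $\omega,\omega'$ independently from $\mu(\cdot\mid G')$, and consider three events.

(a) The row $\omega$ is not good. This has probability at most $1/4$.

(b) For some blocks $v,w$ and some $b\in\{0,1\}$, we have $\omega\in R_v\cap Z_w^b$, $\omega'\in R_w$, and
$$\mu(R'\cap R_v\cap Z_w^b)<\mu(R'\cap R_v)/144 .$$
Given $\omega'$, there are at most $3\cdot2\cdot3$ choices of $w$, of $b$, and of the family of $v$. The blocks of a family are disjoint subsets of $G$, so each choice contributes probability at most $1/144$. The total is at most $1/8$.

(c) For some blocks $v,w$ we have $\omega\in R_v$, $\omega'\in R_w$, and $\mathrm{err}(v,w)>\theta^2/k$. Given $\omega'$, fix $w$ and a family. Summing over that family and using Property 2,
$$\sum_v\Pr(\omega\in R_v)\,\mathrm{err}(v,w)\le\frac{\mathbb E_{t\sim\lambda_w}\,\mu(\Delta_w(t))}{\mu(G')}\le\frac{20p\delta}{\theta}.$$
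There are at most nine choices. By Markov's inequality, (c) has probability at most $180pk\delta/\theta^3<1/8$.

These events, together with their versions with $\omega$ and $\omega'$ exchanged, have total probability less than one. Fix $\omega,\omega'$ for which none of them occurs, and take the blocks $v,w$ given by Property 4. Put
$$R_v'=R'\cap R_v\cap Z_w^1,\qquad R_w'=R'\cap R_w\cap Z_v^0 .$$
Then
$$\mu(R_v'\mid R_v)\ge3a_v,\qquad\mu(R_w'\mid R_w)\ge3a_w,\qquad \mathrm{err}(v,w),\ \mathrm{err}(w,v)\le\theta^2/k .$$

*Step 3: choosing two ladders.* We have $3a_v-\theta\ge B^{h-1}(\lambda_v(F)+2\theta)$. So the induction hypothesis applies in $v$ even after we delete from $R_v'$ a set of $\mu(\cdot\mid R_v)$-measure at most $\theta$ and add to $F\cap I_v$ a set of $\lambda_v$-measure at most $\theta$. The same holds in $w$.

Delete from $R_v'$ the rows $\xi$ with $\lambda_w\{t:\xi\in\Delta_w(t)\}>\theta/k$. Forbid the times $t\in I_v$ with $\mu(\Delta_v(t)\mid R_w)>\theta/k$. By Markov's inequality, both sets have measure at most $\theta$. We obtain a first ladder of length $2^{h-1}$ in $v$.

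Next, delete from $R_w'$ the rows that lie in $\Delta_v(t)$ for some time $t$ of the first ladder. Forbid the times $t\in I_w$ for which $\Delta_w(t)$ contains a row of the first ladder. That ladder has length at most $k$, so both sets again have measure at most $\theta$. We obtain a second ladder of length $2^{h-1}$ in $w$.

At each time $t$ of the second ladder, the rows of the first lie in $Z_w^1\setminus\Delta_w(t)\subseteq A_t$. At each time $t$ of the first ladder, the rows of the second lie in $Z_v^0\setminus\Delta_v(t)$, which is disjoint from $A_t$. The concatenation is therefore a ladder of length $2^h$, with rows in $R'$ and times outside $F$. ∎

It remains to control the length of the sequence.

**Theorem 3.** There is an absolute constant $C$ such that every class satisfies
$$T\le\kappa\le(2T)^{C\log(2T)}.$$

*Proof.* The first inequality is in Lemma 1. For the second, take a $(1/\kappa)$-chain and let $\Omega$ be the support of its distribution $\mu$. For $x\in\bar X$ put $A_x=\{c\in\Omega:x\notin c\}$. Then $A_\top=\emptyset$, $A_\bot=\Omega$, and the cost of $(x,y)$ is $\mu(A_y\setminus A_x)$.

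A ladder formed from these sets is exactly a configuration (1), so its length is at most $T$. Any $d$ shattered rows give a ladder of length $d$. Hence the family $\{A_x\}$ has VC dimension at most $T$.

Choose a maximal subfamily that contains $\emptyset$ and $\Omega$ and has pairwise distances $\mu(A\triangle A')\ge1/\kappa$. Replace each set along the chain by a nearest member of this subfamily, and delete loops. By Theorem 2, we obtain a sequence from $\emptyset$ to $\Omega$ that satisfies (2) with $\varepsilon=3/\kappa$ and $p=O(T\log2\kappa)$.

Let $k=2^H$ be the least power of two greater than $T$, so that $k\le2T$. Suppose that $\delta^{-3H}\varepsilon\le1$, with $\delta$ as in (4). Then Lemma 3 with $h=H$, $R'=R=\Omega$ and $F=\emptyset$ gives a ladder of length $k>T$, which is impossible. Therefore
$$\kappa<3\,\big(2000\,p\,k^{46}\big)^{3H}.$$
With $y=\log(4\kappa)$ and $a=\log(2T)\ge1$, this gives $y=O(a^2+a\log y)=O(a^2+a\sqrt y)$. It follows that $y=O(a^2)$. ∎

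## IV. Learning Invariants

We now show that the two lower bounds of Lemma 1 are the only obstacles to learning.

*Algorithm Summary:* The learner keeps a *pool*, which is a list of nonempty subclasses $V\subseteq\mathcal C$ with positive weights. It looks for a proposal all of whose possible counterexamples would simplify a noticeable share of the pool. If the search fails, the minimax theorem provides a way to split the pool without consulting the teacher. The alternation between these two updates follows [13]. Throughout, $\beta=1/(4\kappa)$. The remaining terms are defined in the next two subsections.

> **Algorithm 1: Learning an invariant**
>
> Start with the pool $\{(\mathcal C,1)\}$. Repeat the following, discarding empty subclasses after each update.
>
> **Query step.** If there is a distribution $\mu$ on $\mathcal C$ under which every cold pair has cost less than $1/\kappa$, propose $S_\mu$. Stop if it is accepted. Otherwise, given the counterexample $e$, replace each entry $(V,w)$ by $(V_e^+,\beta w)$ if $V$ suspects $e$, and by $(V_e^+,w)$ if not.
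>
> **Split step.** If there is no such $\mu$, take a distribution $\nu$ on cold pairs such that every concept violates $e\sim\nu$ with probability at least $1/\kappa$. Replace each entry $(V,w)$ by one entry for each $e$ in the support of $\nu$. This entry is $(V_e^-,\nu(e)w)$ if $V$ suspects $e$, and $(V_e^-,\beta\nu(e)w)$ if not.

### A. Classification of pairs

Associate with each concept the set of pairs that it violates. For $V\subseteq\mathcal C$, let $d(V)$ be the Littlestone dimension of the resulting class over $\bar X\times\bar X$, with $d(\emptyset)=-1$.

Let $V_e^+$ and $V_e^-$ consist of the members of $V$ that satisfy and violate $e$, respectively. We say that a nonempty $V$ *suspects* $e$ if $d(V_e^+)<d(V)$. If it does not, then $d(V_e^-)<d(V)$, by the definition of the Littlestone dimension.

A pair is *hot* if the entries that suspect it carry at least a $\beta$ fraction of the weight of the pool. Otherwise it is *cold*. The distribution $\nu$ of the split step exists by the minimax theorem, applied to the finite game between concepts and cold pairs.

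**Lemma 4.** $d(\mathcal C)\le5L$.

*Proof.* If $L=0$, the class has a single concept and $d(\mathcal C)=0$. Otherwise, suppose that every leaf is reached in some tree of pairs of depth $5L$. Replace each node $(x,y)$ by two levels that test $x$ and then $y$. The constants $\top$ and $\bot$ do not affect $L$. The new tree has depth $10L$, and at least $32^L$ of its leaves are reached. This contradicts Theorem 1, since $10e<32$. ∎

### B. Construction of proposals

Given $\mu$, let $S_\mu$ be the set of states reachable from $\top$ through pairs of cost less than $1/\kappa$. All pairs may be used here, whether or not they belong to $E$, so the learner can compute $S_\mu$.

**Lemma 5.** Every pair violated by $S_\mu$ has cost at least $1/\kappa$.

*Proof.* By the definition of $\kappa$, the symbol $\bot$ is not reachable. So if $S_\mu$ violates $(x,y)$, then $x$ is reachable and $y$ is not. The cost of $(x,y)$ therefore cannot be less than $1/\kappa$. ∎

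### C. Bound on the number of counterexamples

**Theorem 4.** Under Assumption 1, Algorithm 1 finds an invariant after at most $27L\kappa\ln(4\kappa)$ counterexamples. Consequently,
$$\max\{L,\kappa-1\}\le\mathrm{ICE}(\mathcal C)\le27L\kappa\ln(4\kappa).$$

*Proof.* Fix an invariant $c^*\in\mathcal C$ of the system. Let $W$ be the total weight of the pool, and let
$$\Psi=\sum_{(V,w):\,c^*\in V}w\,\beta^{d(V)}\le W .$$
Initially $W/\Psi=\beta^{-d(\mathcal C)}$. In both steps, an entry receives the factor $\beta$ only when its dimension drops. In $\Psi$, the drop compensates for that factor.

In a query step, $c^*$ satisfies the counterexample, so $\Psi$ does not decrease. By Lemma 5 the counterexample is hot. Hence $W$ is multiplied by at most $1-\beta(1-\beta)\le1-3\beta/4$.

In a split step, $c^*$ violates $e\sim\nu$ with probability at least $4\beta$, so $\Psi$ is multiplied by at least $4\beta$. All pairs in the support of $\nu$ are cold, so $W$ is multiplied by at most $2\beta$. Thus $W/\Psi$ at least halves.

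Since $W/\Psi\ge1$ at all times, the algorithm terminates. By Lemma 4, the number of counterexamples is at most
$$\frac{d(\mathcal C)\ln(1/\beta)}{3\beta/4}\le\frac{80}{3}L\kappa\ln(4\kappa).$$
The lower bound is Lemma 1. ∎

Combining Theorems 3 and 4 gives a bound in terms of classical dimensions alone.

**Corollary 1.** There is an absolute constant $C$ such that every class satisfies
$$\max\{L,T-1\}\le\mathrm{ICE}(\mathcal C)\le L\,(2T)^{C\log(2T)}.$$

### D. Queries about trajectories

Verification algorithms often ask more than whether a candidate is an invariant. A *Hoare query* [10] asks whether $E$ meets $P\times P'$, for chosen sets $P,P'\subseteq\bar X$. More generally, a *$\tau$-step query* specifies any set of walks in $\bar X$ with at most $\tau$ steps, and asks whether one of them uses only pairs of $E$. In both models the answers are yes or no, and the deterministic learner must eventually output an invariant.

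**Theorem 5.** Let $\mathcal C_n$ be classes over $X=\{0,1\}^n$, and let $\tau(n)\ge1$ be polynomially bounded. The following are equivalent, where the worst case is over all systems satisfying Assumption 1.

1. $\mathrm{ICE}(\mathcal C_n)$ is polynomially bounded.
2. Polynomially many Hoare queries suffice.
3. Polynomially many $\tau(n)$-step queries suffice.
4. $L(\mathcal C_n)$ and $\kappa(\mathcal C_n)$ are polynomially bounded.

The same equivalence holds for quasi-polynomial bounds $2^{(\log n)^{O(1)}}$. In that case $\kappa$ may be replaced by $T$.

*Proof.* (1⇒2): One Hoare query checks a proposal. If the proposal fails, $O(n)$ further queries find a counterexample by binary search on each coordinate of the pair.

(2⇒3): A Hoare query is a one-step query.

(3⇒4): Suppose that $N$ queries suffice. The systems $E_c$ of Lemma 1 require pairwise different outputs, so $N\ge\log|\mathcal C_n|\ge L$.

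Next, fix a $(1/\kappa)$-chain. Answer yes to a query exactly when one of its walks uses only consecutive pairs of the chain, and in that case record the pairs of one such walk. At the end, also record a pair of the chain violated by the output. The recorded pairs form a system that agrees with all answers and for which the output is not an invariant. There are at most $N\tau+1$ of them. If $N\tau+1<\kappa$, some concept satisfies them all, which contradicts the correctness of the learner. Hence $\kappa\le N\tau+1$.

(4⇒1): This is Theorem 4.

All four arguments also preserve quasi-polynomial bounds. The last claim follows from Theorem 3. ∎

**Remark 2.** The exponential advantage of Hoare queries in [10] concerns a restricted family of systems. Theorem 5 shows that such a restriction is necessary when proposals may be arbitrary sets.

## V. Examples

We begin with two simple classes. First, let $\mathcal C$ consist of the sets with at most one element and their complements. Its closure under intersection, or under union, is all of $2^X$, so fixed-point iteration gives only the bound $|X|$. However, $T\le4$ and $L$ is bounded, so $\mathrm{ICE}(\mathcal C)$ is bounded by an absolute constant.

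Second, read $z\in\{0,1\}^n$ as a binary number, most significant bit first. The set $\{z\ge a\}$ is a monotone CNF, with the clause $z_i\vee\bigvee_{j<i,\,a_j=0}z_j$ for each $i$ such that $a_i=1$. Hence monotone CNFs with at most $n$ clauses have $T\ge2^n$, in agreement with the lower bound of [10].

These examples might suggest that $\mathrm{ICE}$ is polynomial in $L$ and $T$. The next result shows that it is not. The construction combines the move order of the Tower of Hanoi with random sets.

**Theorem 6.** There is a constant $c_0>0$ such that, for every sufficiently large $k$, some class $\mathcal C$ over a set $X$ satisfies
$$T\le k,\qquad\log|X|\le k,\qquad L\le\log|\mathcal C|\le\log^2k,$$
and yet
$$\mathrm{ICE}(\mathcal C)=|\mathcal C|-1\ge k^{c_0\log k/\log\log k}.$$

*Proof.* Fix integers $K\ge2$ and $h\ge1$. Let $\Omega$ be the set of leaves of the complete $K$-ary tree of height $h$. Put
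$$M=K^h,\qquad N=2^{Kh},\qquad q=3\lceil\log M\rceil,\qquad r=3Kh\ge q .$$
There are sets $\Gamma_1,\dots,\Gamma_N\subseteq\Omega$ with the following property:

(∗) No $q$ of them, with distinct indices, all contain or all avoid the same set of $r$ leaves.

Indeed, independent uniformly random sets fail (∗) with probability at most $2N^qM^r2^{-qr}\le2\cdot2^{-qr/3}<1$.

*The sequence.* Define words by $\sigma_1=1$ and $\sigma_j=\sigma_{j-1}\,j\,\sigma_{j-1}$. Induction on $j$ gives the following fact for every $a\le K$:

(∗∗) After the letters smaller than $a$ are deleted from $\sigma_K$, the letter $a$ alternates with larger letters, and the word begins and ends with $a$.

We maintain a set $A\subseteq\Omega$, initially empty. The procedure $\mathrm{Set}(v,\Gamma)$ makes $A$ agree with $\Gamma$ on the leaves below the node $v$.

- If $v$ is a leaf, the procedure updates that leaf. This counts as one time step.
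- If $v$ has children $v_1,\dots,v_K$, the procedure reads $\sigma_K$ and calls $\mathrm{Set}(v_a,\Gamma')$ for each letter $a$. At the last occurrence of $a$ it uses $\Gamma'=\Gamma$. At every other occurrence it uses a *fresh* set $\Gamma'=\Gamma_i$, whose index has not been used before.

Run $\mathrm{Set}(\mathrm{root},\Omega)$. There are $\sum_{j\le h}(2^K-1)^j\le N$ calls, so the fresh sets do not run out. We obtain sets $\emptyset=A_0,\dots,A_m=\Omega$ with $m<N$, where each step changes at most one leaf.

Call a node *active* at time $t\ge1$ if step $t$ occurs inside a call to that node. No node is active at time 0. Below an inactive node, $A_t$ agrees with $\emptyset$, with $\Omega$, or with some $\Gamma_i$.

*The class.* Let $X=\{0,\dots,m\}$, and let $\mathcal C$ consist of the concepts $c_\omega=\{t:\omega\notin A_t\}$ for $\omega\in\Omega$. They are distinct, because each leaf changes at some step at which no other leaf does. Under the uniform distribution, $\top,0,1,\dots,m,\bot$ is a $(1/M)$-chain. By Lemma 1, $\mathrm{ICE}(\mathcal C)\ge M-1$. Proposing the concepts one at a time attains this bound.

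*The threshold dimension.* Here $T$ is the largest length of a ladder for $A_0,\dots,A_m$. Let $f(j)$ be the largest length of a ladder whose rows lie below a single node of height $j$, so that $f(0)=1$ and $f(h)=T$. Fix a ladder below a node $v$ of height $j\ge1$. Call a child of $v$ *heavy* if at least $2r$ rows of the ladder lie below it. We claim that at most $2q-1$ children are heavy.

First, every heavy child $u$ is active at some time of the ladder. Suppose not, and restrict the ladder to $2r$ indices whose rows lie below $u$. At the first $q$ of the remaining times, the traces of $A_t$ below $u$ are distinct, nonempty and not full. They are therefore traces of $q$ different sets $\Gamma_i$. All of these avoid the last $r$ rows, which contradicts (∗).

Now let $a$ be the smallest index for which $v_a$ is heavy. Consider the calls to children $v_b$ with $b>a$ that contain a time of the ladder. By (∗∗), each such call is preceded by its own call to $v_a$ with a fresh set, and no other call to $v_a$ occurs in between. So, during these calls, $A_t$ agrees below $v_a$ with sets $\Gamma_i$ of pairwise different indices.

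At any time of the ladder, $A_t$ contains the first $r$ ladder rows below $v_a$ or avoids the last $r$. By (∗), there are thus at most $2(q-1)$ such calls. Every heavy child other than $v_a$ accounts for at least one of them, and the claim follows.

The rows below any one child form a ladder with their own times. Hence
$$f(j)\le(2q-1)f(j-1)+2rK,\qquad\text{and so}\qquad T\le2rK(2q)^h .$$

Finally, take $K=\lfloor k^{1/6}\rfloor$ and $h=\lfloor\log K/\log\log K\rfloor$. For large $k$ we have $2q\le(\log K)^3$ and $2r\le K^2$, so $T\le K^6\le k$. Also $\log|X|\le Kh\le k$, $\log M\le\log^2k$, and $M=k^{\Omega(\log k/\log\log k)}$. ∎

## VI. Conclusions and Future Work

Two parameters determine, up to a polynomial, the number of counterexamples needed to learn an invariant. The Littlestone dimension accounts for identifying a concept, and the fractional chain length accounts for the ambiguity of implications. The latter is at most quasi-polynomial in the threshold dimension, and no polynomial bound holds.

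Three questions remain open. The first is to close the $\log\log T$ gap between the exponents in Theorems 3 and 6. The second is to find the corresponding characterization when proposals must belong to the class or must be computed efficiently. The third is to treat Horn counterexamples, which have several premises.

## References

[1] P. Garg, C. Löding, P. Madhusudan, and D. Neider, "ICE: A robust framework for learning invariants," *CAV*, 2014.

[2] D. Angluin, "Queries and concept learning," *Machine Learning*, vol. 2, 1988.

[3] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[4] P. Cousot and R. Cousot, "Abstract interpretation: A unified lattice model for static analysis of programs by construction or approximation of fixpoints," *POPL*, 1977.

[5] C. Flanagan and K. R. M. Leino, "Houdini, an annotation assistant for ESC/Java," *FME*, 2001.

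[6] D. Neider, S. Saha, P. Garg, and P. Madhusudan, "Sorcar: Property-driven algorithms for learning conjunctive invariants," *SAS*, 2019.

[7] P. Garg, D. Neider, P. Madhusudan, and D. Roth, "Learning invariants using decision trees and implication counterexamples," *POPL*, 2016.

[8] Y. M. Y. Feldman, M. Sagiv, S. Shoham, and J. R. Wilcox, "Learning the boundary of inductive invariants," *POPL*, 2021. arXiv:2008.09909.

[9] Y. M. Y. Feldman and S. Shoham, "Invariant inference with provable complexity from the monotone theory," *SAS*, 2022.

[10] Y. M. Y. Feldman, N. Immerman, M. Sagiv, and S. Shoham, "Complexity and information in invariant inference," *POPL*, 2020. arXiv:1910.12256.

[11] D. Angluin, "Negative results for equivalence queries," *Machine Learning*, vol. 5, 1990.

[12] J. L. Balcázar, J. Castro, and D. Guijarro, "A new abstract combinatorial dimension for exact learning via queries," *J. Comput. Syst. Sci.*, vol. 64, 2002.

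[13] S. Hanneke, R. Livni, and S. Moran, "Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games," *COLT*, 2021.

[14] W. Hodges, *A Shorter Model Theory*. Cambridge University Press, 1997.

[15] N. Alon, R. Livni, M. Malliaris, and S. Moran, "Private PAC learning implies finite Littlestone dimension," *STOC*, 2019.

[16] P. Erdős and A. Hajnal, "Ramsey-type theorems," *Discrete Applied Mathematics*, vol. 25, 1989.

[17] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," *COLT*, 2009.

[18] S. Bhaskar, "Thicket density," *J. Symbolic Logic*, vol. 86, 2021.

[19] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.
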